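# A sharp quadratic law for online versus offline user sampling in federated learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—In federated learning (FL), the users that upload in an epoch can be drawn with probabilities fixed before training (offline sampling), or picked after inspecting all current updates (online sampling). We bound the gain of the second option for federated averaging, separately on every problem. Consider $N$ users with smooth convex losses that share a unique minimizer, and with arbitrary local work and link reliabilities. Suppose that some online rule, even one that knows the minimizer, halves the error from every initial model in $T$ epochs. Then fixed probabilities halve the worst-case error in $O(T^2\log(1+N/T))$ epochs, with at most one received upload per epoch on average. The hidden factor is independent of the dimension and polylogarithmic in the number of local steps. A matching construction shows that the dependence on $T$ and $N$ is sharp. For least squares, the largest possible gain falls to a factor $\Theta(\log N)$, and to a constant when the users' data are linearly independent. The upper bound persists under gradient noise and distinct local minimizers, above an explicit error floor.**

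***Index Terms*—Federated learning, Client selection, Importance sampling, Adaptivity gap, Kaczmarz method.**

## I. Introduction

Federated learning (FL) trains one model on data that stay with $N$ users, who exchange only model updates with a server [1], [2]. Uploads are expensive, so the server usually hears from few users per epoch, and it matters which ones.

An offline rule activates each user with a probability fixed before training. An online rule first looks at the current state, for example at every user's loss or update norm. Online rules are costly, because all users must compute and report in every epoch. This paper asks what that cost can buy. We use the system model of Armacki et al. [3], in which user $i$ takes $K_i$ local steps and has a link that works with probability $k_i$.

Reference [3] optimizes the offline probabilities in a convergence bound for federated averaging (FedAvg). It then argues heuristically that, near the solution, they approximate the online probabilities of [4]. The analyses of online rules in [4], [5] take uniform or data-proportional sampling as their baseline. The same question arises for linear systems, where the fixed probabilities with the best one-step rate solve a semidefinite program [6], [7]. There, greedy selection has a guarantee at least as good as that of any fixed distribution [8], [9], although the standard bounds for greedy and random relaxation coincide [10]. For one pass over regression tasks of corank one, [11] compares the greedy and optimal orders. We know of no earlier bound on the advantage of *every* online rule over the *best* offline rule on each given problem, beyond the factor $N$ that separates a maximum from an average.

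Our first contribution is such a bound. For convex users with a unique common minimizer, online sampling gives at most a quadratic speedup, up to one logarithm of $N$. Moreover, the offline probabilities can be obtained by averaging the online rule's own weights over time and over initial models. We construct federations that attain the bound.

Second, the gap nearly disappears for least squares, and is a constant for overparameterized least squares with independent data. We also show that a myopic rule is nearly optimal among all online rules, and that good probabilities can be learned over repeated training runs without polling inactive users.

## II. Problem setup

### A. Federated learning model

There are $N\ge2$ users with losses $f_i:\mathbb R^d\to\mathbb R$. The objective is $f=\sum_ip_if_i$, with $p_i>0$, and $w^*$ denotes a minimizer. Given a model $w$, user $i$ runs

$$w^i_0=w,\qquad w^i_{j+1}=w^i_j-\alpha_i\nabla f_i(w^i_j),\quad 0\le j<K_i, \tag{1}$$

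and obtains the increment $\Delta_i(w)=w-w^i_{K_i}$. Its link state in epoch $t$ is $Y^i_t\sim\mathrm{Bernoulli}(k_i)$, where $k_i>0$. Link states are independent over users and epochs. The server sets

$$w_{t+1}=w_t-\sum_{i=1}^N\gamma^i_t\Delta_i(w_t),\qquad 0\le\gamma^i_t\le Y^i_t,\quad \sum_i\gamma^i_t\le1. \tag{2}$$

Thus the new model is a weighted average of the old model and the received local models.

### B. Online and offline sampling

An *online rule* is any choice of random weights satisfying (2). The weights may depend on $w_0$, the losses, $w^*$, and even future link states. They may be biased, and any number of users may upload.

An *offline rule* is given by a vector in

$$\mathcal Q=\Big\{q:\ 0\le q_i\le k_i,\ \sum_iq_i\le1\Big\},$$

which is the feasible set of [3] with budget one. In each epoch, user $i$ transmits independently with probability $q_i/k_i$. The server takes the plain average of the models that arrive, and keeps $w_t$ if none does.

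Fix $D>0$ and let $\mathcal B=\{w:\|w-w^*\|\le D\}$. For a given federation, define:

- $T_{\rm on}$ as the least $T$ for which some online rule satisfies $\mathbb E\|w_T-w^*\|\le\frac12\|w_0-w^*\|$ for all $w_0\in\mathcal B$;
- $T_{\rm off}(\epsilon)$ as the least $R$ for which some offline rule satisfies $\mathbb E\|w_R-w^*\|\le\epsilon$ for all $w_0\in\mathcal B$.

One vector $q$ must serve all initial models. Moving $w_0$ is equivalent to translating the losses, so $q$ may depend on the shapes of the losses but not on the location of the solution.

## III. The gap between online and offline sampling

### A. The quadratic law

**Assumption 1.** *Each $f_i$ is convex and $L_i$-smooth, and $0<\alpha_i\le1/L_i$.*

**Assumption 2.** *The point $w^*$ minimizes every $f_i$, and it is the only such point.*

Individual users may have many minimizers. An affine set $w^*+V$ of common minimizers is also allowed: the losses are then invariant along $V$, and one works modulo $V$. Under Assumption 2 with exact gradients, the coefficients $\|\nabla f_i(w^*)\|^2+\sigma_i^2/K_i$ that determine the probabilities in [3] all vanish. Sampling then controls the speed of convergence. Section III-D restores both terms.

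Throughout, $C$ and $c$ denote positive universal constants. Put

$$\ell=\sum_{j=1}^{\max_iK_i}\frac1j,\qquad \Phi=\ell^3\,T^2\log\Big(1+\frac NT\Big).$$

For an online rule run for $T$ epochs, let $\bar\gamma(w_0)=\frac1T\sum_{t<T}\mathbb E\gamma_t\in\mathcal Q$ be its vector of mean weights. Appendix A proves the main theorem.

**Theorem 1.** *Let Assumptions 1–2 hold, and let $T\ge T_{\rm on}$ be an integer. For every $0<\epsilon\le D/2$,*

$$T_{\rm off}(\epsilon)\le C\,\ell^3\,T^2\log\Big(1+\frac NT\Big)\log^2\frac D\epsilon .$$

*Given any online rule that halves the error on $\mathcal B$ in $T$ epochs, the offline vector $q$ can be taken in the closed convex hull of $\{\bar\gamma(w_0):w_0\in\mathcal B\}$.*

For $N\le T$, the bound for one halving is of order $\ell^3NT$. For larger populations, the dependence on $N$ becomes logarithmic. Neither the dimension nor the link qualities appear separately. Restarting the online rule reaches accuracy $\epsilon$ in $O(T\log(D/\epsilon))$ epochs, and the theorem essentially squares this guarantee. The last assertion shows that $q$ inherits any closed convex constraint obeyed by the mean online weights.

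A proximal step on a convex loss is one gradient step on its Moreau envelope. Proximal local solvers and projections onto convex sets are therefore covered with $\ell=1$. Remark 1 in Appendix A treats inverse-probability weights and server momentum.

The proof is by duality. If every $q$ is slow, there is a distribution of initial errors on which each user helps little on average. An online rule might still handle each of these errors by finding the right user. We superpose about $T\log N$ of them into one error on which the few helpful contributions of each user are diluted. That error is hard for every online rule.

### B. Least-squares users

Let $f_i(w)=\frac12\|A_iw-y_i\|^2$ and $B_i=I-(I-\alpha_iA_i^\top A_i)^{K_i}$. Consider the following version of the semidefinite program in [6], [7]:

$$\max_{q\in\mathcal Q}\ \lambda_{\min}\Big(\sum_iq_iB_i\Big). \tag{3}$$

It does not involve the labels or $w^*$. Appendix B compares its solution with all online rules.

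**Theorem 2.** *Let Assumptions 1–2 hold for least-squares losses, and let $0<\epsilon\le D/2$. A solution of (3) achieves the following bounds.*

1) *In general, $T_{\rm off}(\epsilon)\le C\,T_{\rm on}\log N\,\log(D/\epsilon)$.*
2) *If the row spaces of $A_1,\dots,A_N$ are linearly independent, then $T_{\rm off}(\epsilon)\le C\,T_{\rm on}\log(D/\epsilon)$.*

Part 2 covers linear models with more parameters than samples and data in general position. It also covers ridge regression with arbitrary data and penalty $\eta>0$, when solved as the minimum-norm problem for $A_iw+\sqrt\eta z_i=y_i$ with a private variable $z_i$ for each user. Exact coordinate descent on a positive definite quadratic is another instance, in the energy norm. Hence no coordinate selection rule, including Gauss–Southwell, improves the halving time of the best fixed probabilities by more than a constant factor.

### C. Near-optimal protocols

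The definition of $T_{\rm on}$ allows planning with full knowledge of the problem. A myopic rule does almost as well. Let user $i$ report its accumulated excess loss along (1),

$$\rho_i(w)=2\alpha_i\sum_{j<K_i}\big(f_i(w^i_j)-\min f_i\big).$$

**Corollary 1.** *Let Assumptions 1–2 hold. In each epoch, give weight one to a user with the largest $\rho_i(w_t)$ among those with a working link. Then, for $w_0\in\mathcal B$,*

$$\mathbb E\|w_t-w^*\|^2\le\exp\Big(-\frac{t}{32\ell^2T_{\rm on}}\Big)\|w_0-w^*\|^2.$$

Theorem 1 does not give a formula for $q$. When training is repeated, a version of the Exp3 algorithm [12] attains the same bound in an amortized sense.

**Corollary 2.** *In the setting of Theorem 1, let all $k_i=1$. Consider $n$ consecutive runs of arbitrary fixed lengths, each started anywhere in $\mathcal B$. There is a protocol that knows only $N$ and $D$, contacts one user per epoch, and receives only that user's $\Delta_i$ and $\rho_i$, for which*

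$$\mathbb E\,\#\{t:\|w_t-w^*\|\ge D/2\}\le C\Phi\,(n+N\log N).$$

### D. Gradient noise and distinct minimizers

Now drop Assumption 2. Let each step in (1) use a fresh, conditionally unbiased gradient with variance at most $\sigma_i^2$. Online rules may see the noise of the current epoch, but not that of later epochs. Put

$$\delta=\max_i\alpha_iK_i\|\nabla f_i(w^*)\|+\Big(\sum_i\alpha_i^2K_i\sigma_i^2\Big)^{1/2}.$$

**Corollary 3.** *Let Assumption 1 hold. Suppose an online rule satisfies $\mathbb E\|w_T-w^*\|\le\frac14\|w_0-w^*\|+T\delta$ on $\mathcal B$. Let $0<\epsilon\le D/2$ and $R=\lceil C\Phi\log^2(D/\epsilon)\rceil$. If $R\delta\le\epsilon$, then some offline rule satisfies $\mathbb E\|w_R-w^*\|\le2\epsilon$ on $\mathcal B$.*

## IV. Tightness

A *pre-computed schedule* is a random sequence of sets of uploading users whose law does not depend on $w_0$. It may vary with time and have arbitrary correlations. The server may still choose the weights of the received models adaptively. Appendix C proves that even this larger class cannot improve our bounds.

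**Theorem 3.** *For all $N\ge2$ and $T\ge45$, there is a federation satisfying Assumptions 1–2, with $k_i=K_i=\alpha_i=D=1$ and $T_{\rm on}\le T$, with the following property. Every pre-computed schedule that achieves $\mathbb E\|w_R-w^*\|\le1/2$ on $\mathcal B$ uses at least*

$$c\,T^2\log(1+N/T)$$

*uploads in expectation. The same holds for a least-squares federation, with the bound $c\,T\log N$.*

Thus, for one gradient or proximal step per epoch and $T\ge45$, taking the supremum over $N$-user federations gives

$$\sup\{T_{\rm off}(D/2):T_{\rm on}\le T\}=\Theta\big(T^2\log(1+N/T)\big).$$

Some condition on the solution set is necessary. Let $N\ge4$ users project onto the half-planes that define a sufficiently large regular $N$-gon. Choosing the farthest half-plane halves the distance to the polygon in two epochs. A model opposite the midpoint of a side is moved by only one user, so a pre-computed schedule needs $\Omega(N)$ uploads.

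## V. Conclusion

For convex users with a unique common minimizer, the largest possible advantage of online sampling in FedAvg is described by $T^2\log(1+N/T)$. The advantage is logarithmic for least squares and constant for independent data. Within this model, any larger gain over uniform sampling can partly be recovered by better fixed probabilities. We have not shown that the factors $\ell^3$ and $\log^2(D/\epsilon)$ are necessary. The results do not cover nonconvex losses or accuracies below the floor in Corollary 3.

## References

[1] B. McMahan et al., "Communication-efficient learning of deep networks from decentralized data," in *AISTATS*, 2017.

[2] P. Kairouz et al., "Advances and open problems in federated learning," *Found. Trends Mach. Learn.*, vol. 14, 2021.

[3] A. Armacki et al., "Communication efficient model-aware federated learning for visual crowd counting and density estimation in smart cities," in *EUSIPCO*, 2023.

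[4] W. Chen, S. Horváth, and P. Richtárik, "Optimal client sampling for federated learning," *Trans. Mach. Learn. Res.*, 2022.

[5] Y. J. Cho, J. Wang, and G. Joshi, "Towards understanding biased client selection in federated learning," in *AISTATS*, 2022.

[6] L. Dai, M. Soltanalian, and K. Pelckmans, "On the randomized Kaczmarz algorithm," *IEEE Signal Process. Lett.*, vol. 21, 2014.

[7] R. M. Gower and P. Richtárik, "Randomized iterative methods for linear systems," *SIAM J. Matrix Anal. Appl.*, vol. 36, 2015.

[8] J. Nutini et al., "Convergence rates for greedy Kaczmarz algorithms, and faster randomized Kaczmarz rules using the orthogonality graph," arXiv:1612.07838, 2016.

[9] R. M. Gower, D. Molitor, J. Moorman, and D. Needell, "Adaptive sketch-and-project methods for solving linear systems," arXiv:1909.03604, 2019.

[10] A. Frommer and D. B. Szyld, "On the convergence of randomized and greedy relaxation schemes for solving nonsingular linear systems of equations," arXiv:2209.03757, 2022.

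[11] M. Tsipory et al., "Are greedy task orderings better than random in continual linear regression?" in *NeurIPS*, 2025.

[12] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, vol. 32, 2002.

[13] Y. Nesterov, *Lectures on Convex Optimization*, 2nd ed. Springer, 2018.

[14] S. Shalev-Shwartz and S. Ben-David, *Understanding Machine Learning*. Cambridge Univ. Press, 2014.

[15] J. Gao, "Quantum union bounds for sequential projective measurements," *Phys. Rev. A*, vol. 92, 2015.

[16] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[17] J. A. Tropp, "Column subset selection, matrix factorization, and eigenvalue optimization," in *SODA*, 2009.

[18] A. Nemirovski, C. Roos, and T. Terlaky, "On maximization of quadratic form over intersection of ellipsoids with common center," *Math. Program.*, vol. 86, 1999.

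[19] Y. Nesterov, "Semidefinite relaxation and nonconvex quadratic optimization," *Optim. Methods Softw.*, vol. 9, 1998.

## Appendix A: Analysis of the quadratic law

In all appendices, we translate so that $w^*=0$ and $f_i(0)=0$. Define the progress of user $i$ by

$$P_i(w)=\|w\|^2-\|w-\Delta_i(w)\|^2.$$

Convexity of the squared norm and (2) give

$$\|w_{t+1}\|^2\le\|w_t\|^2-\sum_i\gamma^i_tP_i(w_t). \tag{4}$$

Under an offline rule, let $X_j$ indicate that the model of user $j$ arrives. Jensen's inequality gives $\mathbb E\gamma^i_t=q_i\mathbb E(1+\sum_{j\ne i}X_j)^{-1}\ge q_i/2$. Since $P_i\ge0$ by Lemma 1 below,

$$\mathbb E\big[\|w_{t+1}\|^2\,\big|\,w_t\big]\le\|w_t\|^2-\tfrac12\sum_iq_iP_i(w_t). \tag{5}$$

We use three standard facts. First, a convex $L$-smooth function $F$ satisfies [13, Theorem 2.1.5]

$$\frac{\|\nabla F(y)-\nabla F(x)\|^2}{2L}\le F(y)-F(x)-\langle\nabla F(x),y-x\rangle\le\frac L2\|y-x\|^2. \tag{6}$$

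Second, if $v_1,\dots,v_m$ are i.i.d. with $\|v_j\|\le r$, then symmetrization and contraction [14, Lemmas 26.2, 26.9, 26.10] give

$$\mathbb E\max_{\|\theta\|\le1}\sum_j\langle\theta,v_j\rangle_+\le m\max_{\|\theta\|\le1}\mathbb E\langle\theta,v_1\rangle_++2r\sqrt m. \tag{7}$$

Third, averaging over a uniformly random subset $\mathcal I$ shows that any finite family of vectors satisfies

$$\max_{\mathcal I}\Big\|\sum_{j\in\mathcal I}x_j\Big\|^2\ge\frac14\sum_j\|x_j\|^2. \tag{8}$$

### A. Bounding a local update

**Lemma 1.** *Under Assumptions 1–2, for all $i,v,w$:*

1) $0\le\rho_i(w)\le P_i(w)\le\|w\|^2$;
2) $\|\Delta_i(w)\|^2\le\ell\rho_i(w)$;
3) $\|w-\Delta_i(w)-v\|^2\le\|w-v\|^2+2\alpha_iK_if_i(v)$;
4) $\langle v,\Delta_i(w)\rangle\le\ell\big(\rho_i(v)+P_i(w)\big)$.

*Proof.* Drop the user index. Write $w_j$ for the local iterates, $g_j$ for their gradients and $F_j$ for their losses. By (6),

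$$\alpha\|g_j\|^2\le2(F_j-F_{j+1}),\qquad \langle g_j,w_j\rangle\ge F_j+\tfrac\alpha2\|g_j\|^2.$$

The second inequality gives $\|w_j\|^2-\|w_{j+1}\|^2\ge2\alpha F_j$. Summing proves part 1. Cauchy–Schwarz and the first inequality give part 2:

$$\|\Delta(w)\|^2\le\ell\sum_{j<K}(j+1)\alpha^2\|g_j\|^2\le2\alpha\ell\sum_{j<K}(j+1)(F_j-F_{j+1})\le\ell\rho(w).$$

Convexity and the first inequality give

$$\|w_{j+1}-v\|^2\le\|w_j-v\|^2+2\alpha\big(f(v)-F_{j+1}\big),$$

which sums to part 3. Expanding part 3 at a point $y$ yields $2\langle y,\Delta(w)\rangle\le P(w)+2\alpha Kf(y)$. Take $y=v-\Delta(v)$. Losses decrease along a local run, so $2\alpha Kf(y)\le\rho(v)$. Parts 1–2 also give $2\langle\Delta(v),\Delta(w)\rangle\le\ell(\rho(v)+P(w))$. Adding these bounds and using $\ell\ge1$ proves part 4. □

### B. Bounding online progress

Fix an online rule that halves the error in $T$ epochs. Let $\mathcal Q_0\subseteq\mathcal Q$ be the closed convex hull of its vectors $\bar\gamma(w_0)$. The next lemma is the only place where the rule's performance is used. For orthogonal projections, it is akin to the quantum union bound [15].

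**Lemma 2.** *Let $a\ge1$, $\|u\|\le D$ and $b\in\mathbb R_+^N$ satisfy*

$$\langle u,\Delta_i(w)\rangle\le a\big(2P_i(w)+b_i\big)\quad\text{for all }i,w.$$

*Then $q=\bar\gamma(u/(8a))$ satisfies $\langle q,b\rangle\ge\|u\|^2/(32a^2T)$.*

*Proof.* Start at $w_0=u/(8a)$. Halving implies $\mathbb E\langle u,w_0-w_T\rangle\ge\|u\|^2/(16a)$. By (4), $\sum_{t,i}\gamma^i_tP_i(w_t)\le\|w_0\|^2$. Hence

$$\frac{\|u\|^2}{16a}\le\mathbb E\sum_{t,i}\gamma^i_t\langle u,\Delta_i(w_t)\rangle\le\frac{\|u\|^2}{32a}+aT\langle q,b\rangle.\qquad\square$$

### C. Superposing hard initial models

The central lemma builds one vector that has a favorable decomposition for every user. It starts from Maurey's empirical method [16]. Its pruning step is in the spirit of column subset selection [17].

**Lemma 3.** *Let $\nu$ be a finitely supported distribution on $\{v:r/2\le\|v\|\le r\}$, and put $\mu_i=\mathbb E_\nu\rho_i(v)$. Let $h,m$ be positive integers with $m\ge12Ne^{-h}$. Then there is a vector $u$, with $r^2/(32m)\le\|u\|^2\le r^2$, that for each $i$ can be written as*

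$$u=\sum_{v\in\operatorname{supp}\nu}\beta_i(v)\,v+z_i,$$

*where $\beta_i\ge0$ and*

$$\sum_v\beta_i(v)\le1,\qquad\sum_v\beta_i(v)\rho_i(v)\le3\mu_i,\qquad\|z_i\|^2\le\frac{576\,h\,r^2}{m^2}.$$

*Proof.* If $\mathbb E\langle\theta,v\rangle_+\ge r/\sqrt m$ for some unit vector $\theta$, take $u=\mathbb E[v\mathbf 1\{\langle\theta,v\rangle>0\}]$ and $z_i=0$. Assume from now on that there is no such $\theta$.

*Step 1: sampling.* Draw $v_1,\dots,v_m$ independently from $\nu$, and set

$$M=\max_{\mathcal I}\Big\|\sum_{j\in\mathcal I}v_j\Big\|=\max_{\|\theta\|\le1}\sum_j\langle\theta,v_j\rangle_+.$$

By (7), $\mathbb EM\le3r\sqrt m$.

*Step 2: each user has few exceptional samples.* Fix $i$ and put $x_j=\rho_i(v_j)$. Let $Z_n$ be the sum of the $x_j$ after the $n$ largest are deleted. Summing over one index at a time gives

$$Z_n^{\,n+1}\le\sum_{j_0,\dots,j_n\ \text{distinct}}x_{j_0}\cdots x_{j_n},$$

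because any sum that omits at most $n$ indices is at least $Z_n$. The right side has mean at most $(m\mu_i)^{n+1}$. Therefore $\Pr(Z_n>3m\mu_i)\le3^{-n-1}$, which also holds trivially if $\mu_i=0$.

Let $H_i$ be a smallest index set with $\sum_{j\notin H_i}\rho_i(v_j)\le3m\mu_i$. Then

$$\mathbb E(|H_i|-h)_+\le\sum_{n\ge h}3^{-n-1}\le e^{-h}.$$

By Markov's inequality, the two conditions

$$M\le6r\sqrt m,\qquad\sum_i(|H_i|-h)_+\le m/4$$

fail with probabilities at most $1/2$ and $1/3$. Fix a sample for which both hold.

*Step 3: pruning.* For each $i$, mark $(|H_i|-h)_+$ indices of $H_i$, and delete all marked indices. This removes at most $m/4$ indices and leaves at most $h$ in each $H_i$.

Next, as long as some set of at most $h$ remaining indices has a vector sum of squared norm above $576hr^2$, delete that set. Suppose $g$ disjoint sets are deleted in this way. Applying (8) to their sums gives $144ghr^2\le M^2\le36mr^2$. Hence $gh\le m/4$, and at least $m/2$ indices survive.

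*Step 4: superposition.* By (8), some set $\mathcal I$ of surviving indices satisfies $\|\sum_{j\in\mathcal I}v_j\|^2\ge mr^2/32$. Put

$$u=\frac1m\sum_{j\in\mathcal I}v_j,\qquad z_i=\frac1m\sum_{j\in\mathcal I\cap H_i}v_j,$$

and let $\beta_i$ place mass $1/m$ at $v_j$ for each $j\in\mathcal I\setminus H_i$. The definition of $H_i$ gives the bound $3\mu_i$. Step 3 gives the bound on $z_i$. □

### D. Completing the proof of Theorem 1

*Proof.* Fix $0<r\le D$. Write $\rho=(\rho_1,\dots,\rho_N)$ and

$$\lambda=\max_{q\in\mathcal Q_0}\ \min_{r/2\le\|v\|\le r}\langle q,\rho(v)\rangle.$$

We claim that

$$\lambda\ge\kappa r^2,\qquad\text{where }\kappa=c/\Phi\le1. \tag{9}$$

The image of the annulus under $\rho$ is compact. Apply the minimax theorem to its convex hull and $\mathcal Q_0$. This gives a finitely supported $\nu$ on the annulus such that $\mu=\mathbb E_\nu\rho$ satisfies $\langle q,\mu\rangle\le\lambda$ for all $q\in\mathcal Q_0$.

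*Case 1: $N<T$.* Some $v$ in the support has $\sum_{i:\mu_i>0}\rho_i(v)/\mu_i\le N$. Thus $\rho_i(v)\le N\mu_i$ for every $i$. By Lemma 1, Lemma 2 applies with $u=v$, $a=\ell$ and $b=N\mu$. It gives $N\lambda\ge r^2/(128\ell^2T)$. Since $N\le2T\log(1+N/T)$, (9) follows.

*Case 2: $N\ge T$.* Take $h=\lceil\log(1+N/T)\rceil$ and $m=\lceil2^{19}\ell Th\rceil$. Since $Ne^{-h}\le T$, Lemma 3 supplies a vector $u$. By its decomposition and Lemma 1,

$$\begin{aligned}\langle u,\Delta_i(w)\rangle&\le\ell\big(3\mu_i+P_i(w)\big)+\|\Delta_i(w)\|^2+\tfrac14\|z_i\|^2\\&\le\ell\Big(2P_i(w)+3\mu_i+\frac{144hr^2}{\ell m^2}\Big).\end{aligned}$$

Lemma 2, together with $\sum_iq_i\le1$, gives

$$3\lambda+\frac{144hr^2}{\ell m^2}\ge\frac{r^2}{1024\,\ell^2Tm}.$$

By the choice of $m$, the second term on the left is at most half of the right side. Hence $\lambda\ge r^2/(6144\,\ell^2Tm)$. Since $h\le3\log(1+N/T)$, this proves (9).

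Now let $J=\lceil\log_2(2D/\epsilon)\rceil$. Let $q\in\mathcal Q_0$ be the average of the maximizers for the radii $r=2^{-j}D$, $0\le j<J$. These annuli cover $\epsilon/2\le\|v\|\le D$, so

$$\langle q,\rho(v)\rangle\ge\frac\kappa J\Big(\|v\|^2-\frac{\epsilon^2}4\Big)\quad\text{for all }v\in\mathcal B.$$

The iterates stay in $\mathcal B$ by (4). By (5) and $P_i\ge\rho_i$,

$$\mathbb E\|w_R\|^2\le\frac{\epsilon^2}4+\Big(1-\frac\kappa{2J}\Big)^RD^2.$$

This is at most $\epsilon^2$ once $R\ge4J^2/\kappa$. □

**Remark 1.** The proof uses only three properties of the online update:

- $w_0-w_T=\sum_{t,i}\gamma^i_t\Delta_i(w_t)$ with nonnegative weights;
- $\bar\gamma(w_0)\in\mathcal Q$;
- $\mathbb E\sum_{t,i}\gamma^i_tP_i(w_t)\le\Lambda\|w_0\|^2$, with $\Lambda=1$.

For $\Lambda>1$, replace $(P_i,\ell)$ by $(P_i/\Lambda,\Lambda\ell)$ in the proof of (9). This costs a factor $\Lambda^3$. For example, heavy-ball momentum with parameter in $[0,1]$ multiplies each weight by at most $T$. If $\|w_t\|\le B\|w_0\|$ throughout, the properties hold with $T^2$ in place of $T$ and $\Lambda=B^2T^2$. The gap thus remains polynomial in $B$ and $T$, and logarithmic in $N$.

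The inverse-probability rule of [4], as used in [3], satisfies the properties with $\Lambda=1$ when $k_i=1$, $p_i=1/N$, $\alpha_i=\alpha$, $K_i\ge2$ and the budget is at least one. Its conditional mean weights on nonzero increments are $a_i=1/(NK_i)$. Comparison with probabilities proportional to $a_i\|\Delta_i\|$ bounds the second moment of its step by $2(\sum_ia_i\|\Delta_i\|)^2\le\sum_ia_i\|\Delta_i\|^2$. This gives (4) in expectation.

### E. Proofs of the corollaries

*Proof of Corollary 1.* Take $T=T_{\rm on}$ and fix $v\in\mathcal B$. Lemmas 1–2 give a mean weight vector $q$ with $\langle q,\rho(v)\rangle\ge\|v\|^2/(32\ell^2T)$. Any weights in (2) satisfy $\sum_i\gamma^i_t\rho_i(v)\le\max_iY^i_t\rho_i(v)$. Hence $\mathbb E\max_iY^i_t\rho_i(v)\ge\langle q,\rho(v)\rangle$. Under the myopic rule, $w_t$ is independent of $Y_t$. Apply (4) with $v=w_t$ and iterate. □

*Proof of Corollary 2.* Keep scores $\omega_i$, initially one, across all runs. Draw user $i_t$ with probabilities $\pi_i=\omega_i/(2\sum_j\omega_j)+1/(2N)$, and adopt its model. Put $x_{t,i}=\rho_i(w_t)/D^2\in[0,1]$ and $\hat x_{t,i}=x_{t,i}\mathbf 1\{i=i_t\}/\pi_i$. Multiply $\omega_i$ by $\exp(\hat x_{t,i}/(2N))$.

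Since $e^y\le1+2y$ on $[0,1]$, the total score grows by a factor of at most $1+2x_{t,i_t}/N$. By (4), $\sum_tx_{t,i_t}\le n$. Comparing each score with the total gives

$$\sum_t\hat x_{t,i}\le2N\log N+4n\quad\text{for every }i.$$

Take expectations, and sum against the vector $q$ from (9) with $r=D$. Every epoch with $\|w_t\|\ge D/2$ has $\langle q,x_t\rangle\ge\kappa$, which proves the claim. □

*Proof of Corollary 3.* Let $\Delta_i$ denote the exact increments for the tilted losses $f_i(w)-\langle\nabla f_i(0),w\rangle$, which share the minimizer $0$. By (6), exact gradient steps are nonexpansive. Over one local run, the tilt therefore changes the output by at most $\alpha_iK_i\|\nabla f_i(0)\|$. The centered noise changes it by at most $\alpha_i^2K_i\sigma_i^2$ in mean square. So the actual increments are $\Delta_i+\xi_i$, with $\mathbb E\max_i\|\xi_i\|\le\delta$.

For fixed weights, the map (2) is also nonexpansive. The actual and tilted systems, run with the same weights, thus differ by at most $t\delta$ in expectation after $t$ epochs. In particular, the tilted system halves the error in $T$ epochs whenever $8T\delta\le\|w_0\|\le D$.

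The proof of Theorem 1 does not otherwise use uniqueness of the minimizer. It uses radii $r\ge\epsilon/2$, and invokes halving only at starts of norm at least $r/(16\ell)$ in Case 1 and $r/(8\ell\sqrt{32m})$ in Case 2. Both are at least $c\epsilon T/\Phi$. This is at least $8T\delta$ when $R\delta\le\epsilon$ and $C$ is large enough. The proof therefore gives an offline rule with error at most $\epsilon$ in the tilted system. Its actual error is at most $\epsilon+R\delta\le2\epsilon$. □

## Appendix B: Least-squares losses

The two rounding arguments below are those of Nemirovski, Roos and Terlaky [18] and of the little Grothendieck inequality (see [19]). Lemma 2 turns them into bounds on arbitrary online rules.

*Proof of Theorem 2.* Here $\Delta_i(w)=B_iw$ with $0\preceq B_i\preceq I$. Thus $P_i(w)\ge w^\top B_iw$ and $2\langle u,B_iw\rangle\le P_i(w)+u^\top B_iu$. By Lemma 2 with $a=1$ and rescaling,

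$$\max_{q\in\mathcal Q}\sum_iq_i\,u^\top B_iu\ge\frac{\|u\|^2}{32T_{\rm on}}\quad\text{for all }u. \tag{10}$$

Let $\lambda$ be the value of (3). By (5), a solution of (3) gives $\mathbb E\|w_R\|^2\le e^{-\lambda R/2}D^2$. It remains to bound $\lambda$ from below.

The minimax theorem gives $\Sigma\succeq0$ of trace one such that $\mu_i=\operatorname{tr}(B_i\Sigma)$ satisfies $\langle q,\mu\rangle\le\lambda$ on $\mathcal Q$. Suppose we find $u\ne0$ with $u^\top B_iu\le\Gamma\mu_i\|u\|^2$ for all $i$. Then (10) gives $\lambda\ge1/(32\Gamma T_{\rm on})$. Let $G\sim\mathcal N(0,\Sigma)$.

*Part 1.* If $\mu_i=0$, then $G^\top B_iG=0$ almost surely. Otherwise, $G^\top B_iG/\mu_i$ is a convex combination of squared standard normals, so $\mathbb E\exp(G^\top B_iG/(4\mu_i))\le\sqrt2$. Hence $G^\top B_iG\le4\mu_i\log(20N)$ for all $i$, except with probability at most $\sqrt2/20<1/12$. Since $\mathbb E\|G\|^4\le3$, the Paley–Zygmund inequality gives $\Pr(\|G\|^2\ge1/2)\ge1/12$. Some realization of $G$ therefore works with $\Gamma=8\log(20N)$.

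*Part 2.* The range $V_i$ of $B_i$ is the row space of $A_i$. Independence and Assumption 2 give $\mathbb R^d=\bigoplus_iV_i$. So there are linear maps $M_i:\mathbb R^d\to V_i$ with $\sum_iB_i^{1/2}M_i=I$.

Every centered Gaussian vector $Z$ satisfies $(\mathbb E\|Z\|^2)^{1/2}\le\sqrt{\pi/2}\,\mathbb E\|Z\|$. This follows from Jensen's inequality applied to the absolute values of its coordinates. Therefore

$$1=\sum_i\mathbb E\langle M_iG,B_i^{1/2}G\rangle\le\sqrt{\frac\pi2}\ \mathbb E\sum_i\sqrt{\mu_i}\,\|M_iG\|.$$

Since $\mathbb E\|G\|\le1$, some unit vector $\theta$ has $\sum_i\sqrt{\mu_i}\|M_i\theta\|\ge\sqrt{2/\pi}$.

The map $u\mapsto(B_i^{1/2}u)_i$ is injective, and hence onto $\prod_iV_i$ by a dimension count. Choose $u$ with $B_i^{1/2}u=\sqrt{\mu_i}M_i\theta/\|M_i\theta\|$, read as zero if $M_i\theta=0$. Then $u^\top B_iu\le\mu_i$ and $\|u\|\ge\langle u,\theta\rangle\ge\sqrt{2/\pi}$. So $\Gamma=\pi/2$ works. □

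## Appendix C: Hard federations

Here $k_i=K_i=\alpha_i=D=1$, and $e_1,\dots,e_d$ is the standard basis.

**Lemma 4.** *Let $\tau\ge1$ be an integer. Suppose that convex $1$-smooth losses with $f_i\ge f_i(0)=0$ satisfy*

$$\max_i2f_i(w)\ge\frac{\|w\|^2}{32\tau}\quad(\|w\|\le1),\qquad\sum_{j=1}^df_i(e_j)\le\frac1\tau\quad(\text{all }i). \tag{11}$$

*Then Assumption 2 holds and $T_{\rm on}\le45\tau$. Every pre-computed schedule with $\mathbb E\|w_R\|\le1/2$ on $\mathcal B$ uses at least $\tau d/8$ uploads in expectation.*

*Proof.* The first condition and convexity make the common minimizer unique. By Lemma 1, choosing the largest loss multiplies $\|w_t\|^2$ by at most $1-1/(32\tau)$. Since $32\log4<45$, we get $T_{\rm on}\le45\tau$.

Let $U_i$ be the expected number of uploads of user $i$ under the schedule. Start at $e_j$, and use part 3 of Lemma 1 with $v=e_j$. Convexity of the squared norm gives

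$$\frac14\le\mathbb E\|w_R-e_j\|^2\le2\sum_iU_if_i(e_j).$$

The $U_i$ do not depend on $j$. Summing over $j$ gives $d/4\le2\sum_iU_i/\tau$. □

*Proof of Theorem 3.* Put $\tau=\lfloor T/45\rfloor$. In both constructions, unused users receive the zero loss.

*A set of directions.* For $s\ge2$, let $\mathcal G_s$ consist of the nonzero points of $\frac1{2\sqrt s}\mathbb Z^s$ in the Euclidean unit ball. The corresponding integer vectors have $1$-norm at most $2s$, so $|\mathcal G_s|\le2^s\binom{3s}s\le16^s$. Let $\mathcal G_1=\{1\}$. Rounding a unit vector $u$ toward zero moves it by at most $1/2$ and gives $a\in\pm\mathcal G_s$ with

$$a_ju_j\ge0,\qquad|a_j|\le|u_j|,\qquad\langle a,u\rangle\ge1/2. \tag{12}$$

*Least squares.* Take $d=s=\max\{1,\lfloor\log_{16}N\rfloor\}$ and $f_a(w)=\langle a,w\rangle^2/(2\tau)$ for $a\in\mathcal G_s$. Both conditions in (11) follow from (12) and $\|a\|\le1$. Lemma 4 gives $\tau s/8\ge cT\log N$ uploads.

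*Convex losses.* Split $d=ns$ coordinates into $n\le\tau$ blocks of size $s$. One user holds

$$f_0(w)=\tfrac12\operatorname{dist}\big(w,\{z:\|z\|_1\le1\}\big)^2.$$

For each block and each $a\in\mathcal G_s$ embedded in that block, a user holds

$$f_a(w)=\psi_{\theta_a}(\langle a,w\rangle),\qquad\theta_a=\frac1{\tau\|a\|_1}.$$

Here $\psi_\theta(x)$ is the Huber function, equal to $x^2/2$ for $|x|\le\theta$ and to $\theta|x|-\theta^2/2$ otherwise. It is even and satisfies

$$\tfrac12\min\{x^2,\theta|x|\}\le\psi_\theta(x)\le\theta|x|.$$

All these losses are convex and $1$-smooth. The second condition in (11) holds because $f_0(e_j)=0$ and $\sum_jf_a(e_j)\le\theta_a\|a\|_1$.

For the first condition, let $w\ne0$, and let $z$ be its projection onto the unit ball of the $1$-norm. If $\|w-z\|\ge\|w\|/2$, then $2f_0(w)\ge\|w\|^2/4$. Otherwise $\|z\|\ge\|w\|/2$. Since $\sum_B(1/n+\|z_B\|_1)\le2$, where $B$ ranges over the blocks, some block satisfies

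$$\|z_B\|^2\ge\tfrac12\|z\|^2\big(1/n+\|z_B\|_1\big).$$

Apply (12) to $z_B/\|z_B\|$. The projection preserves signs and shrinks coordinates, so

$$x:=\langle a,w\rangle\ge\langle a,z\rangle\ge\frac{\|z_B\|}2,\qquad\theta_a\ge\frac{\|z_B\|}{\tau\|z_B\|_1}.$$

Consequently,

$$2f_a(w)\ge\min\{x^2,\theta_ax\}\ge\min\Big\{\frac{\|z\|^2}{8n},\frac{\|z\|^2}{4\tau}\Big\}\ge\frac{\|w\|^2}{32\tau}.$$

Lemma 4 now gives $T_{\rm on}\le T$ and a lower bound of $\tau ns/8$ uploads.

If $N-1\ge16\tau$, choose $n=\tau$ and $s=\lfloor\log_{16}((N-1)/\tau)\rfloor$. Otherwise choose $s=1$ and $n=\min\{\tau,N-1\}$. In both cases at most $N$ users are needed, and $\tau ns/8\ge cT^2\log(1+N/T)$. □
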